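# A Weak Recovery Threshold for Nonadaptive Pure State Tomography and Its Removal by Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** At high fidelity, pure state tomography has the same copy complexity, up to constants, under nonadaptive, adaptive, and collective measurements. We prove that the three models separate at low fidelity. In dimension $d=2^n$, every nonadaptive single copy protocol with $T\le d/36$ copies has minimax expected fidelity $O(d^{-1/2})$. The measurements may be arbitrary POVMs and may differ between copies. Constant fidelity is attainable when $T/d$ tends to a limit greater than one, so nonadaptive tomography has a phase transition at $T=\Theta(d)$. If the measurements are restricted to projective 2-designs with vanishing relative error, the transition for the best design is exactly at $T/d=1$. One round of feedback removes the transition. With $O(\log(d/T))$ rounds and $T\le d/4$, a subspace sieve attains fidelity $2^{-(1/2+o(1))\log_2^2(d/T)}$ as $d/T\to\infty$. Every adaptive single copy protocol has minimax fidelity at most $3/d+6T^2/d^2$, whereas the collective optimum is $(T+1)/(T+d)$. The copy complexities of the three models therefore differ by unbounded factors as the target fidelity decreases. The main tool is a convergent path expansion of the posterior mean, with matrix permanents as weights.

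## I. Introduction

Pure states are the standard example in which simple measurements suffice for quantum tomography. The best collective measurement on $T$ copies in dimension $d$ has expected fidelity $(T+1)/(T+d)$ [2], [3]. Single copy measurements match it to first order as $T\to\infty$ [4]. Nonadaptive ones attain infidelity $O(d/T)$ uniformly in the dimension [5]. This remains true with Pauli measurements, up to logarithmic factors [7]. Building on Cho and Kim [6], Zhao [1] obtained the minimax trace norm rate with periodic Clifford circuits of logarithmic depth. For sufficiently small trace error, adaptivity does not improve the single copy rate at any rank [8], [9].

These results leave open when a measurement record first locates the state. The pure state rate in [1] is $\min\{1,\sqrt{d/T}\}$, and its constant branch allows two quite different behaviors. The fidelity could grow in proportion to $T/d$, as it does for collective measurements. It could also remain negligible until $T/d$ crosses a critical value.

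We show that the second behavior holds for all nonadaptive designs, and that it disappears once feedback is allowed. For a small target fidelity $f\ge C/\sqrt d$, nonadaptive measurements need $\Theta(d)$ copies, however small $f$ is. Collective measurements need $\Theta(fd)$ copies. Adaptive single copy measurements lie strictly between the two.

The closest earlier bounds are of two kinds.

- **Quantum bounds.** The collective optimum bounds the fidelity by roughly $T/d$. Single copy lower bounds for distinguishing a random pure state from the maximally mixed state apply up to $T\asymp\sqrt d$ [10], after which the two can be distinguished.
- **Classical weak recovery thresholds.** These are known for spiked covariance models [11], [12] and for phase retrieval with Gaussian or unitarily invariant sensing matrices [13], [14]. Their proofs use a particular random design. Our bound has to cover every design, including sparse vectors, repeated bases, and mixtures of these on many scales.

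Repeated bases are the main obstacle. They reveal a linear amount of information about the moduli of the amplitudes while revealing nothing about the phases. Neither the mutual information nor the second moment of the likelihood ratio is then small.

We instead expand the posterior mean over paths of distinct measurement outcomes. This follows the spirit of the cumulant and dual certificate bounds of Schramm and Wein [16] and Sohn and Wein [17] for low degree estimators. To sum the expansion over all degrees, we weight each path by the permanent of its Gram matrix. One side of the resulting inequality is controlled by the permanent relaxation of Anari, Gurvits, Oveis Gharan, and Saberi [18]. The other is controlled by a Gaussian identity related to Lieb's permanent inequality [20]. The connection between tomographic likelihoods and permanents is known; see [19].

Section II defines the experiment and Section III states the results. Section IV analyzes the sieve. Sections V and VI prove the nonadaptive lower bound, and Section VII proves the adaptive one. Section VIII describes the remaining gaps. The Appendix treats 2-designs.

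## II. Experiment and Minimax Fidelity

### A. States, protocols, and loss

Let $d=2^n$ with $n\ge1$, and put $\alpha=T/d$. The unknown state is a unit vector $\psi\in\mathbb C^d$. The letters $c,C$ denote positive universal constants. We write $(a)_k=a(a+1)\cdots(a+k-1)$ and $\langle X,W\rangle=\operatorname{Re}\operatorname{tr}(X^*W)$.

A *single copy protocol* draws a seed and applies one POVM to each of $T$ copies. Seed and outcome spaces are standard Borel. The protocol is *nonadaptive* if the POVMs depend only on the seed, as in [1]. It is *adaptive* if they may also depend on earlier outcomes. A *batch* is a group of copies whose POVMs are all fixed before any of them is measured. A *collective* protocol applies one POVM to all copies.

Each protocol outputs a density matrix $\widehat\rho$. For the three models, define
$$
F^{\bullet}(d,T)=\sup_{\text{protocols}}\ \inf_\psi\ \mathbb E\langle\psi|\widehat\rho|\psi\rangle,
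\qquad \bullet\in\{\mathrm{na},\mathrm{ad},\mathrm{col}\}.
$$
We use two known facts. First, [2], [3] give
$$
F^{\rm col}(d,T)=\frac{T+1}{T+d}. \tag{1}
$$
Second, there is a universal integer $C_0$ such that, in every dimension $m$, measuring $C_0m$ copies with the uniform POVM gives expected fidelity at least $1/2$ for every pure state [5, Thm. 2].

### B. Observation law and posterior mean

For a unit vector $y$, put
$$
B_y=|y\rangle\langle y|,\qquad x_y(\psi)=d\,|\langle y|\psi\rangle|^2 .
$$
Any POVM density $M$ has the rank one refinement $M=d\int M^{1/2}B_wM^{1/2}\,dw$, where $w$ is Haar distributed. A protocol can ignore the extra label. In lower bounds we may therefore assume that outcome $t$ carries a unit vector $Y_t$ whose conditional law is
$$
x_y(\psi)\,\nu_t(dy),\qquad \int B_y\,\nu_t(dy)=I/d. \tag{2}
$$
The probability measure $\nu_t$ depends on the seed and, for adaptive protocols, on the past.

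Give $\psi$ the Haar prior. The posterior density is proportional to $\prod_t x_{Y_t}(\psi)$, so it depends on the record only through $Y=(Y_1,\dots,Y_T)$. Set
$$
\bar\rho=\mathbb E[B_\psi\mid Y].
$$
The worst case expected fidelity of the protocol is at most $\mathbb E\lambda_{\max}(\bar\rho)$.

For a family of unit vectors $v_A=(v_t)_{t\in A}$, let $\operatorname{per}(v_A)$ be the permanent of its Gram matrix, with value one for the empty family. Let $\gamma$ be standard complex Gaussian measure on $\mathbb C^d$. Wick's formula and integration over the radius give
$$
\operatorname{per}(v_A)=\int\prod_{t\in A}|\langle v_t|\xi\rangle|^2\,\gamma(d\xi)
=\frac{(d)_{|A|}}{d^{|A|}}\ \mathbb E_\psi\prod_{t\in A}x_{v_t}(\psi)>0. \tag{3}
$$

## III. Main Results

### A. The nonadaptive threshold

**Theorem 1 (No weak recovery below a linear number of copies).** *Let $1\le T\le d/36$. Under the Haar prior, every nonadaptive single copy protocol satisfies*
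$$
\mathbb E\|\bar\rho-I/d\|_{\rm F}^2\le CT/d^2 . \tag{4}
$$
*Consequently,*
$$
F^{\rm na}(d,T)\le\frac{1+C\sqrt T}{d}.
$$

*Proof.* Section VI derives (4) from Lemmas 8–10. The fidelity bound follows from $\lambda_{\max}(\bar\rho)\le1/d+\|\bar\rho-I/d\|_{\rm F}$. ∎

The next proposition locates the threshold exactly for a smaller class of designs. Its proof adapts known arguments for spiked matrices.

**Proposition 2 (Threshold for approximate 2-designs).** *Let $d\to\infty$.*

*(a) Suppose $T\le d$ and a nonadaptive protocol satisfies*
$$
\int x_y(\psi)\,x_y(\phi)\,\nu_t(dy)\le(1+\delta_d)\bigl(1+|\langle\psi|\phi\rangle|^2\bigr) \tag{5}
$$
*for every seed, every $t$, and all unit vectors $\psi,\phi$, where $\delta_d\to0$. Then its Haar averaged fidelity tends to zero.*

*(b) If $T/d\to\alpha\in(1,\infty)$, the uniform POVM attains expected fidelity $(\alpha-1)/(\alpha+1)-o(1)$ for every pure state.*

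The proof is in the Appendix. Condition (5) holds for the uniform POVM and for every projective 2-design of relative error $\delta_d$. It also holds for independent draws from the periodic Clifford ensemble when the block size $k$ satisfies $k2^{k/2}/n\to\infty$, by the relative design estimate in [1, Appendix F]. Here the random circuit is counted as part of the outcome.

### B. Adaptive single copy measurements

**Theorem 3 (Feedback removes the threshold).**

*(a) Let $1\le T\le d/4$ and $L=\log_2(d/T)$. An adaptive single copy protocol with $O(L)$ batches attains expected fidelity at least*
$$
2^{-L^2/2-CL\log_2L}
$$
*for every pure state.*

*(b) If $d\to\infty$ and $T/d\to\alpha\in(0,\infty)$, two batches suffice to keep the worst case expected fidelity bounded away from zero.*

*Proof.* Section IV gives both protocols. ∎

**Theorem 4 (Adaptive lower bound).** *For every $T\ge1$,*
$$
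F^{\rm ad}(d,T)\le\frac3d+\frac{6T^2}{d^2}.
$$

*Proof.* The claim is trivial for $T>d$. Section VII treats $T\le d$. ∎

### C. Consequences and interpretation

Table I compares the three models.

**Table I.** Minimax fidelity as $d\to\infty$ with $T/d\to\alpha\in(0,1/36)$. The $o(1)$ term refers to $\alpha\to0$.

| Measurements | Limiting fidelity | Source |
|---|---|---|
| Nonadaptive single copy | $0$ | Theorem 1 |
| Adaptive single copy | between $2^{-(1/2+o(1))\log_2^2(1/\alpha)}$ and $6\alpha^2$ | Theorems 3 and 4 |
| Collective | $\alpha/(1+\alpha)$ | [2], [3] |

Let $N^\bullet(d,f)$ be the least $T$ with $F^\bullet(d,T)\ge f$.

**Corollary 5 (Copy complexity at low fidelity).** *For $C/\sqrt d\le f\le1/2$ and $\ell=\log_2(1/f)$,*
$$
N^{\rm na}=\Theta(d),\qquad
c\,d\sqrt f\le N^{\rm ad}\le C\,\ell^{C}\,2^{-\sqrt{2\ell}}\,d,\qquad
N^{\rm col}=\Theta(fd).
$$
*In this range, both $N^{\rm na}/N^{\rm ad}$ and $N^{\rm ad}/N^{\rm col}$ tend to infinity as $f\to0$.*

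*Proof.* Theorem 1 and the definition of $C_0$ give $d/36<N^{\rm na}\le C_0d$. Equation (1) gives $N^{\rm col}$, and Theorem 4 gives the lower bound on $N^{\rm ad}$.

For the upper bound, put $L=\lfloor\sqrt{2\ell}-C\log_2(2\ell)\rfloor$, with $C$ from Theorem 3(a). If $L\ge2$, take $T=d2^{-L}$ and use
$$
L^2/2+CL\log_2L\le(L+C\log_2L)^2/2\le\ell .
$$
If $L<2$, then $\ell$ is bounded and $C_0d$ copies suffice. ∎

**Corollary 6 (Strong converse in trace norm).** *Let $T\le d/36$. Over any class containing all pure states, the nonadaptive single copy minimax trace norm risk is at least $2-C/\sqrt d$.*

*Proof.* Combine Theorem 1 with $\|\widehat\rho-B_\psi\|_{\rm tr}\ge2(1-\langle\psi|\widehat\rho|\psi\rangle)$. ∎

Corollary 6 applies to all rank and spectral decay classes in [1]. For $T\le d/36$, it replaces the small constant lower bound proved there by the largest possible loss, up to an error exponentially small in $n$.

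## IV. The Subspace Sieve

In a random basis, an observed basis vector carries on average about twice the weight of a typical one. We keep the span of the observed vectors and choose a new random basis inside it, so that the doubling can be repeated. Sequentially retaining promising coordinates is the idea of distilled sensing [22]. The balance between a constant gain and a shrinking population resembles Kuperberg's sieve [21].

### A. One round

**Lemma 7 (Doubling the weight per dimension).** *Let $0<\varepsilon\le1/2$ and $\varepsilon^{-3}\le N\le\varepsilon^2m$. Measure $N$ copies of a unit vector $\phi\in\mathbb C^m$ in one Haar random basis. Let $\Pi$ project onto the span of the observed basis vectors. With probability at least $1-2\varepsilon$,*
$$
\|\Pi\phi\|^2\ge2(1-2\varepsilon)N/m .
$$

*Proof.* The outcome probabilities have law $\operatorname{Dirichlet}(1,\dots,1)$. After $t$ draws, the next draw therefore repeats an earlier outcome with probability at most $2t/(m+t)$. If $K$ is the number of distinct outcomes, then $\mathbb E(N-K)\le N^2/m\le\varepsilon^2N$. Hence $K\ge(1-\varepsilon)N$ with probability at least $1-\varepsilon$.

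Given the outcome labels, $\|\Pi\phi\|^2$ has law $\operatorname{Beta}(K+N,m-K)$. Its mean is $\mu=(K+N)/(m+N)$ and its variance is at most $\mu^2/N$. By Chebyshev's inequality, it is at least $(1-\varepsilon)\mu$ with probability at least $1-\varepsilon$. Finally,
$$
(1-\varepsilon)(2-\varepsilon)/(1+\varepsilon^2)\ge2(1-2\varepsilon). \qquad∎
$$

To *measure inside* a subspace $V$, we apply a POVM on $V$ completed by the effect $I-\Pi_V$. An outcome other than $I-\Pi_V$ is a *hit*. Hits occur with probability $\|\Pi_V\psi\|^2$, whichever POVM is used on $V$. They are distributed as measurements of the normalized vector $\Pi_V\psi/\|\Pi_V\psi\|$.

### B. Proof of Theorem 3(a)

Let $J$ be the least positive integer with $2^JT\ge16C_0(J+1)d$. Then $J\le L+O(\log L)$. Let $\varepsilon$ be the largest power of two not exceeding $1/(20J)$. Define
$$
d_0=d,\qquad d_{j+1}=\varepsilon^2\,2^{j-J}d_j\quad(0\le j<J).
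$$
It suffices to attain fidelity
$$
\varepsilon^3d_J/d=\varepsilon^{2J+3}\,2^{-J(J+1)/2}\ge2^{-L^2/2-CL\log_2L}. \tag{6}
$$
If $d_J<\varepsilon^{-3}$, the output $I/d$ does this. Otherwise all $d_j$ are integers and are at least $\varepsilon^{-3}$. Moreover $d\ge2^J$, so the batch size $T_0=\lfloor T/(J+1)\rfloor$ is at least $8C_0d\,2^{-J}$.

Starting from $V_0=\mathbb C^d$, proceed as follows.

1. For $j=0,\dots,J-1$, measure $T_0$ copies inside $V_j$ in one Haar random basis. Take the span of the first $d_{j+1}$ hits. Add further basis vectors if necessary to obtain $V_{j+1}\subseteq V_j$ of dimension $d_{j+1}$.
2. Measure $T_0$ copies inside $V_J$ with the uniform POVM. Reconstruct a state on $V_J$ from the first $C_0d_J$ hits.

If any batch has too few hits, output an arbitrary state.

We track the inequality
$$
\|\Pi_{V_j}\psi\|^2\ge(1-2\varepsilon)^j\,2^jd_j/d\ge0.9\cdot2^jd_j/d, \tag{7}
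$$
which holds at $j=0$. Given (7), the expected number of hits in batch $j$ is at least $7C_02^{j-J}d_j$. This is at least seven times the required number, which is at least $\varepsilon^{-3}$. By Chebyshev's inequality, the batch has too few hits with probability at most $\varepsilon$. For $j<J$, Lemma 7 then gives (7) at $j+1$, except with probability $2\varepsilon$.

All batches succeed with probability at least $1-(3J+1)\varepsilon\ge4/5$. The final reconstruction has expected fidelity at least $1/2$ with the normalized projection of $\psi$ onto $V_J$. The overall expected fidelity is therefore at least $0.36\cdot2^Jd_J/d$, which exceeds the left side of (6). ∎

### C. Proof of Theorem 3(b)

Put $N=\lfloor T/2\rfloor$, $a=\alpha/(2+\alpha)$, and $k=\lceil2C_0/a\rceil$. Measure $N$ copies in one Haar random basis. Let $V$ be spanned by the basis vectors observed at least $k$ times.

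The count vector is uniform over the compositions of $N$ into $d$ nonnegative parts. A given count is at least $k$ with probability
$$
\prod_{i=0}^{k-1}\frac{N-i}{d+N-1-i}\longrightarrow a^k .
$$
Two given counts are both at least $k$ with probability tending to $a^{2k}$. Hence $\dim V/d\to a^k$ in probability.

The conditional beta law used in Lemma 7 now gives
$$
\|\Pi_V\psi\|^2\ge(1-o(1))\,\frac{k\dim V}{d+N}
$$
with probability $1-o(1)$. Measuring $N$ further copies inside $V$ with the uniform POVM thus gives at least $(1-o(1))\,ak\dim V\ge C_0\dim V$ hits, with probability $1-o(1)$. Reconstruction on $V$ has expected fidelity at least $ka^k/(2+\alpha)-o(1)$. ∎

## V. Permanent Estimates

In this section and the next, the protocol is nonadaptive and its seed is fixed. Thus $\nu_1,\dots,\nu_T$ are deterministic. Write $\nu_A=\bigotimes_{t\in A}\nu_t$ for $A\subseteq[T]$.

### A. Sums over paths

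For unit vectors $v_A$, define
$$
S_A(v_A)=\sum_{(t_1,\dots,t_k)}B_{v_{t_1}}\cdots B_{v_{t_k}},\qquad S_\varnothing=I,
$$
where the sum is over all orderings of $A$. When the vectors coincide, all $k!$ terms add coherently. Division by the permanent compensates for this, whatever the geometry of the design.

**Lemma 8 (Uniform path bound).** *If $|A|=k$, then*
$$
\int\frac{\|S_A\|_{\rm F}^2}{\operatorname{per}(v_A)}\,d\nu_A\le5^k\,k!\,d^{1-k}.
$$

*Proof.* Let $G$ be the Gram matrix of $v_A$, and put
$$
\operatorname{rel}(v_A)=\min\Bigl\{\prod_{t\in A}\Lambda_{tt}:\ \Lambda\text{ diagonal},\ \Lambda\succeq G\Bigr\}.
$$
The minimum exists because feasibility forces $\Lambda_{tt}\ge1$. The main theorem of [18] states that every $k\times k$ Hermitian positive semidefinite matrix satisfies
$$
\operatorname{per}\le\operatorname{rel}\le e^{(1+\gamma_{\rm E})k}\operatorname{per},
$$
where $\gamma_{\rm E}$ is Euler's constant. Since $e^{1+\gamma_{\rm E}}<5$, it suffices to prove
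$$
\mathcal I_A:=\int\frac{\|S_A\|_{\rm F}^2}{\operatorname{rel}(v_A)}\,d\nu_A\le k!\,d^{1-k}.
$$

Separating the first factor of each ordering gives
$$
S_A=\sum_{t\in A}|v_t\rangle\langle v_t|S_{A\setminus t}.
$$
Let $M$ be the matrix with rows $\langle v_t|S_{A\setminus t}$, and let $\Lambda$ be optimal for $v_A$. Then
$$
\|S_A\|_{\rm F}^2=\operatorname{tr}(M^*GM)\le\sum_{t\in A}\Lambda_{tt}\,\bigl\|\langle v_t|S_{A\setminus t}\bigr\|^2 .
$$
Deleting row and column $t$ from $\Lambda$ gives a feasible matrix for $v_{A\setminus t}$. Therefore $\Lambda_{tt}\operatorname{rel}(v_{A\setminus t})\le\operatorname{rel}(v_A)$, and
$$
\frac{\|S_A\|_{\rm F}^2}{\operatorname{rel}(v_A)}
\le\sum_{t\in A}\frac{\|\langle v_t|S_{A\setminus t}\|^2}{\operatorname{rel}(v_{A\setminus t})}.
$$
In summand $t$, integrate over $v_t$ first and use (2). This gives $\mathcal I_A\le d^{-1}\sum_{t\in A}\mathcal I_{A\setminus t}$. Since $\mathcal I_\varnothing=d$, induction completes the proof. ∎

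### B. Inserting outcomes into the likelihood

Given $\psi$, the record has the product law $P^\psi=\bigotimes_tP_t^\psi$, where $P_t^\psi(dy)=x_y(\psi)\nu_t(dy)$. For a bounded matrix valued function $f$ of the record, let $E^\psi_{K^c}f$ denote its integral over the coordinates outside $K$. The Hoeffding components [24] are
$$
f_A^\psi=\sum_{K\subseteq A}(-1)^{|A\setminus K|}E^\psi_{K^c}f .
$$
This formula defines them at every argument. Each $f_A^\psi$ depends only on the coordinates in $A$ and has mean zero in each of them. The components are orthogonal in $L^2(P^\psi)$, and Möbius inversion gives
$$
E^\psi_{W^c}f=\sum_{A\subseteq W}f_A^\psi . \tag{8}
$$
Let $\Pi^\psi_{\le k}$ be the projection onto the components with $|A|\le k$.

The path expansion will evaluate $f$ at vectors drawn from $\nu_t$, whereas its norm is computed under $x_y(\psi)\nu_t$. The next lemma supplies the missing Born factors. It also produces the permanent needed in Lemma 8.

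**Lemma 9 (Insertion inequality).** *Let $v_A$ be any family of $k\le T$ unit vectors, and let $g$ be a bounded matrix valued function of the record. Then*
$$
\operatorname{per}(v_A)\,\|\mathbb Eg(Y)\|_{\rm F}^2
\le(1+2\alpha)^k\,
\mathbb E\Bigl[\prod_{t\in A}x_{v_t}(\psi)\ \bigl\|(\Pi^\psi_{\le k}g)(Y)\bigr\|_{\rm F}^2\Bigr],
$$
*where both expectations use the joint law of $(\psi,Y)$.*

*Proof.* Let $\xi=r\psi$, where $r^2\sim\operatorname{Gamma}(d+T)$ is independent of $(\psi,Y)$. The joint law of $(\xi,Y)$ is
$$
\frac{d^T}{(d)_T}\,|p_y(\xi)|^2\,\gamma(d\xi)\,\nu_{[T]}(dy),
\qquad p_y(\xi)=\prod_{s=1}^T\langle y_s|\xi\rangle . \tag{9}
$$

For $t\in A$, put $z_t=\langle v_t|\xi\rangle$. Let $\partial_t$ be the holomorphic derivative in direction $v_t$, so that $\partial_t\langle w|\xi\rangle=\langle w|v_t\rangle$. Define the commuting operators $D_t=\bar z_t-\partial_t$. A subscript $K\subseteq A$ denotes the product over $t\in K$. Gaussian integration by parts gives
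$$
\int q\,(D_Ap)\,d\gamma=\int(\partial_Aq)\,p\,d\gamma \tag{10}
$$
for polynomials $p,q$ in $\xi$ and $\bar\xi$. Also $\partial_Az_A=\operatorname{per}(v_A)$.

Let $p$ be holomorphic. We apply (10) with two choices of $q$:
$$
q=z_A\,\bar p
\qquad\text{and}\qquad
q=\overline{D_Ap}=\sum_{K\subseteq A}(-1)^{|K|}z_{A\setminus K}\,\overline{\partial_Kp}.
$$
In the second choice, only $K=\varnothing$ survives $k$ holomorphic derivatives. Both choices therefore have $\partial_Aq=\operatorname{per}(v_A)\,\bar p$. By (9), the almost surely defined variable $U=(D_Ap_Y)(\xi)/p_Y(\xi)$ satisfies
$$
\mathbb E[z_AU\mid Y]=\operatorname{per}(v_A),\qquad
\mathbb E[|U|^2\mid Y]=\operatorname{per}(v_A). \tag{11}
$$

The product rule gives
$$
U=\sum_{K\subseteq A}(-1)^{|K|}\,\bar z_{A\setminus K}
\sum_{\substack{s:K\to[T]\\ \text{injective}}}\ \prod_{t\in K}
\frac{\langle Y_{s(t)}|v_t\rangle}{\langle Y_{s(t)}|\xi\rangle}.
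$$
For fixed $\xi$, each term depends on at most $k$ outcomes. Each term lies in $L^2(P^\psi)$, because the Born density cancels the squared denominators. Hence $U=\Pi^\psi_{\le k}U$, and (11) yields
$$
\operatorname{per}(v_A)\,\mathbb Eg
=\mathbb E[z_AU\,g]
=\mathbb E[z_AU\,\Pi^\psi_{\le k}g].
$$
By Cauchy–Schwarz and the second identity in (11),
$$
\operatorname{per}(v_A)\,\|\mathbb Eg\|_{\rm F}^2\le\mathbb E\bigl[|z_A|^2\,\|\Pi^\psi_{\le k}g\|_{\rm F}^2\bigr].
$$
Finally, $|z_A|^2=(r^2/d)^k\prod_{t\in A}x_{v_t}(\psi)$. The radius is independent of the other variables, and
$$
\mathbb E(r^2/d)^k=(d+T)_k/d^k\le(1+2\alpha)^k. \qquad∎
$$

### C. A weighted Bessel inequality

Define the averaged components and the norm
$$
\bar f_A(v_A)=\mathbb E_\psi f_A^\psi(v_A),\qquad \|f\|^2=\mathbb E\|f(Y)\|_{\rm F}^2 .
$$

**Lemma 10 (Averaged Hoeffding components).** *For bounded $f$ and $1\le k\le T$,*
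$$
\sum_{|A|=k}\int\operatorname{per}(v_A)\,\|\bar f_A(v_A)\|_{\rm F}^2\,d\nu_A
\le\bigl(6(1+2\alpha)\bigr)^k\,\|f\|^2 .
$$

*Proof.* For fixed $v_A$, put
$$
g_A(v_A,y)=\sum_{K\subseteq A}(-1)^{|A\setminus K|}f(v_K,y_{K^c}).
$$
This function does not depend on $\psi$, and $\mathbb Eg_A(v_A,Y)=\bar f_A(v_A)$. Apply Lemma 9 and integrate over $\nu_A$. The inserted Born factors turn $\nu_A$ into $P_A^\psi=\bigotimes_{t\in A}P_t^\psi$. The sum in the statement is therefore at most
$$
(1+2\alpha)^k\ \mathbb E_\psi\sum_{|A|=k}
\bigl\|\Pi^\psi_{\le k}g_A\bigr\|^2_{L^2(P_A^\psi\otimes P^\psi)}, \tag{12}
$$
where the projection acts on $y$.

Fix $\psi$ and substitute $f=\sum_Wf_W^\psi$. The alternating sum cancels every $W$ that does not contain $A$. Thus
$$
g_A(v_A,y)=\sum_{W\supseteq A}\ \sum_{K\subseteq A}(-1)^{|A\setminus K|}f_W^\psi(v_K,y_{W\setminus K}).
$$
Distinct pairs $(W,K)$ involve distinct sets of independent variables, and each term has mean zero in each of its variables. The terms are therefore orthogonal. Each has squared norm $\|f_W^\psi\|^2_{L^2(P^\psi)}$. The projection retains exactly those with $|W|-|K|\le k$.

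For a fixed $W$ of size $k+j$, the number of retained pairs $(A,K)$ is
$$
\binom{k+j}{j}\sum_{i\ge j}\binom ki
\le2^{k+j}\sum_{i=0}^k\binom ki2^{i-j}=6^k .
$$
Since $\mathbb E_\psi\sum_W\|f_W^\psi\|^2_{L^2(P^\psi)}=\|f\|^2$, the claim follows from (12). ∎

## VI. Nonadaptive Single Copy Lower Bound

### A. Exact expansion of the posterior correlation

**Lemma 11 (Path expansion).** *Let $\alpha<1$. There are numbers $0\le\kappa_k\le(1-\alpha)^{-k-1}$ such that every bounded matrix valued $f$ satisfies*
$$
d\,\mathbb E\langle B_\psi,f(Y)\rangle
=\sum_{A\subseteq[T]}\kappa_{|A|}\int\langle S_A,\bar f_A\rangle\,d\nu_A .
$$

*Proof.* In Wick's formula, the pairings consist of one open path joining the two free indices, together with cycles on the remaining vectors. Hence
$$
\int|\xi\rangle\langle\xi|\prod_{t=1}^T|\langle v_t|\xi\rangle|^2\,\gamma(d\xi)
=\sum_{W\subseteq[T]}S_W(v_W)\operatorname{per}(v_{W^c}).
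$$
Integrating over the radius and using (3) gives
$$
d\,\mathbb E_\psi\Bigl[B_\psi\prod_{t=1}^Tx_{v_t}(\psi)\Bigr]
=\sum_Wc_{|W|}\,S_W\ \mathbb E_\psi\prod_{t\notin W}x_{v_t}(\psi),
$$
where
$$
c_k=\prod_{i=T-k}^{T}\frac d{d+i}\in(0,1].
$$
Pair this identity with $f(v)$, integrate over $\nu_{[T]}$, and apply (8). The result is
$$
d\,\mathbb E\langle B_\psi,f(Y)\rangle
=\sum_Wc_{|W|}\sum_{A\subseteq W}\int\langle S_W,\bar f_A\rangle\,d\nu_W .
$$
By (2), integrating over a vector in $W\setminus A$ replaces its projector by $I/d$. Each ordering of $A$ extends to $|W|!/|A|!$ orderings of $W$, so
$$
\int S_W\,d\nu_{W\setminus A}=\frac{|W|!}{|A|!}\,d^{-|W\setminus A|}S_A .
$$
The total coefficient of a set $A$ of size $k$ is consequently
$$
\kappa_k=\sum_{j=0}^{T-k}\binom{T-k}{j}\frac{(k+j)!}{k!}\,d^{-j}c_{k+j}
\le\sum_{j\ge0}\binom{k+j}{j}\alpha^j=(1-\alpha)^{-k-1}. \qquad∎
$$

### B. Proof of Theorem 1

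Take $f=\bar\rho-I/d$. This function is bounded, and (3) shows that it is defined for every record. It is traceless, so the term $A=\varnothing$ in Lemma 11 vanishes. Conditioning on $Y$ gives $\mathbb E\langle B_\psi,f(Y)\rangle=\|f\|^2$.

For $k\ge1$, Lemma 8 gives
$$
\sum_{|A|=k}\int\frac{\|S_A\|_{\rm F}^2}{\operatorname{per}(v_A)}\,d\nu_A
\le\binom Tk5^k\,k!\,d^{1-k}\le d\,(5\alpha)^k .
$$
Apply Cauchy–Schwarz with weight $\operatorname{per}(v_A)$ to the terms of size $k$ in Lemma 11, and then use Lemma 10. Summing over $k$ yields
$$
d\,\|f\|^2\le\frac{\sqrt d\,\|f\|}{1-\alpha}\sum_{k\ge1}\theta^k,
\qquad
\theta^2=\frac{30\,\alpha\,(1+2\alpha)}{(1-\alpha)^2}.
$$
For $\alpha\le1/36$, we have $\theta^2\le34\alpha\le17/18$. The series is therefore at most $C\sqrt\alpha$, and
$$
\|f\|^2\le C\alpha/d=CT/d^2 .
$$
The bound is uniform in the seed. Averaging over the seed proves (4). ∎

## VII. Adaptive Single Copy Lower Bound

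Assume $T\le d$. We represent the posterior by a state of $T$ bosons. Constant fidelity then means that one mode is macroscopically occupied, which is the Penrose–Onsager criterion for condensation [23]. We show that most of the particles occupy separate modes, one particle to each.

### A. Bosonic form of the posterior

On the symmetric Fock space over $\mathbb C^d$, let $\Omega$ be the vacuum and let $[a(u),a^*(v)]=\langle u|v\rangle$. Let $\varphi_t$ be the unit vector proportional to
$$
a^*(Y_t)\cdots a^*(Y_1)\,\Omega .
$$
The squared norm before normalization is $\operatorname{per}(Y_1,\dots,Y_t)$. By (3), the law of $Y_{t+1}$ given the seed and the past is
$$
\frac d{d+t}\,\|a^*(y)\varphi_t\|^2\,\nu_{t+1}(dy). \tag{13}
$$
The same formula gives, for every unit vector $u$,
$$
\langle u|\bar\rho|u\rangle=\frac{\|a^*(u)\varphi_T\|^2}{d+T}
=\frac{1+\|a(u)\varphi_T\|^2}{d+T}. \tag{14}
$$

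Apply Gram–Schmidt to the outcomes as they arrive, producing orthonormal vectors $e_1,\dots,e_T$. If $Y_t$ lies in the previous span, choose a new orthogonal $e_t$ by a fixed measurable rule. Let $Q_t$ project onto the states in which mode $e_t$ is empty, and put $H=\sum_tQ_t$.

**Lemma 12 (Few empty modes).** *Every adaptive protocol satisfies $\mathbb E\langle\varphi_T|H|\varphi_T\rangle\le T^2/d$.*

*Proof.* Let $\Pi_t$ project onto the span of $e_1,\dots,e_t$. All particles of $\varphi_t$ lie in that span, so
$$
Q_{t+1}\,a^*(Y_{t+1})\varphi_t=a^*(\Pi_tY_{t+1})\varphi_t .
$$
Equations (2) and (13) then give
$$
\mathbb E\bigl[\langle\varphi_{t+1}|Q_{t+1}|\varphi_{t+1}\rangle\bigm|\text{past}\bigr]
=\frac1{d+t}\sum_{i=1}^t\|a^*(e_i)\varphi_t\|^2=\frac{2t}{d+t}.
$$

Now let $s\le t$, so that $Q_s$ is determined by the past. Complete $e_s$ to an orthonormal basis with annihilation operators $a_1,\dots,a_d$. The same two equations give
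$$
\mathbb E\bigl[\langle\varphi_{t+1}|Q_s|\varphi_{t+1}\rangle\bigm|\text{past}\bigr]
=\frac1{d+t}\sum_{i=1}^d\langle\varphi_t|a_iQ_sa_i^*|\varphi_t\rangle
\le\langle\varphi_t|Q_s|\varphi_t\rangle .
$$
Indeed, the term for mode $e_s$ vanishes, the other modes commute with $Q_s$, and $\sum_ia_ia_i^*=d+t$ on states of $t$ particles.

Thus the expectation of each $Q_s$ does not increase after step $s$. The expected total is at most $\sum_{t=0}^{T-1}2t/d\le T^2/d$. ∎

### B. Proof of Theorem 4

Write $a_i=a(e_i)$ and $N_i=a_i^*a_i$ for $i\le T$, and put $h=\langle\varphi_T|H|\varphi_T\rangle$. The state $\varphi_T$ has $T$ particles in these $T$ modes. On such states,
$$
\sum_i(N_i-1)_+=H .
$$
Split $a_i=b_i+g_i^*$, where $b_i=a_i\mathbf 1\{N_i\ge2\}$ and $g_i=|1\rangle\langle0|$ acts on mode $i$.

For a unit vector $u$, put $u_i=\langle e_i|u\rangle$. Cauchy–Schwarz gives
$$
\Bigl\|\sum_i\bar u_i\,b_i\varphi_T\Bigr\|^2
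\le\sum_i\bigl\langle\varphi_T\big|N_i\mathbf 1\{N_i\ge2\}\big|\varphi_T\bigr\rangle\le2h .
$$
Let $g=\sum_iu_ig_i$. Operators on different modes commute, so $[g,g^*]\preceq I$. Since $g_i^*g_i=Q_i$,
$$
\|g^*\varphi_T\|^2\le1+\|g\varphi_T\|^2\le1+\sum_i\|g_i\varphi_T\|^2=1+h .
$$
Combining the two parts gives $\|a(u)\varphi_T\|^2\le2+6h$ for every unit $u$. By (14) and Lemma 12,
$$
\mathbb E\lambda_{\max}(\bar\rho)\le\frac{3+6T^2/d}{d+T}\le\frac3d+\frac{6T^2}{d^2}. \qquad∎
$$

## VIII. Discussion

For pure states at low fidelity, feedback and joint measurement each save an unbounded factor in copies. Two quantitative gaps remain, and the results do not determine the mixed state thresholds or the circuit cost.

*Location of the threshold.* For unrestricted nonadaptive designs, we place the critical ratio $T/d$ only in the interval $[1/36,1]$. Proposition 2 suggests that it equals one. The exponential factors lost in Lemmas 8 and 10 prevent our argument from reaching that value.

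*The adaptive rate.* Theorems 3 and 4 do not match. We conjecture that the sieve has the correct order in the exponent, so that $\log(1/F^{\rm ad})\asymp\log^2(1/\alpha)$ when $d\to\infty$ and $\alpha$ is small.

*Mixed states and circuit cost.* The rank $r$ rate in [1] suggests a nonadaptive threshold of order $dr^2$, which we do not prove. The sieve measures inside unstructured subspaces, and we give no efficient circuit for it.

## Appendix: Proof of Proposition 2

*(a)* We use the second moment argument for estimation, as in [15]. Fix the seed and put
$$
\mathcal L(\psi,y)=\prod_tx_{y_t}(\psi),\qquad Z(y)=\mathbb E_\psi\mathcal L(\psi,y).
$$
The record has law $Z\,\nu_{[T]}$. Hence $\mathbb P\{Z(Y)<e^{-bd}\}\le e^{-bd}$ for every $b>0$.

Draw $\phi$ from the posterior, independently of $\psi$ given $Y$, and put $s=|\langle\psi|\phi\rangle|^2$. Relative to two independent Haar vectors and $\nu_{[T]}$, the triple $(\psi,\phi,Y)$ has density $\mathcal L(\psi,y)\mathcal L(\phi,y)/Z(y)$. For independent Haar vectors, $s$ has density $(d-1)(1-s)^{d-2}$.

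We may assume $\delta_d\ge0$. Using (5) and $T\le d$, we obtain, for $0<\eta<1$,
$$
\begin{aligned}
\mathbb P\{s\ge\eta\}
&\le e^{-bd}+e^{bd}(1+\delta_d)^d\int_\eta^1(d-1)(1+u)^d(1-u)^{d-2}\,du\\
&\le e^{-bd}+4d\,e^{bd}(1+\delta_d)^d(1-\eta^2)^{d-2}.
\end{aligned}
$$
With $b=\eta^2/2$, this tends to zero uniformly in the seed. Since $\eta$ is arbitrary,
$$
\bigl(\mathbb E\lambda_{\max}(\bar\rho)\bigr)^2\le\mathbb E\operatorname{tr}\bar\rho^2=\mathbb Es\to0 .
$$

*(b)* Give each outcome of the uniform POVM an independent uniform phase and an independent radius whose square has law $\operatorname{Gamma}(d+1)$. The resulting vectors have law $|\langle\psi|\xi\rangle|^2\gamma(d\xi)$. Arrange them as the columns of a matrix $X$, and output the top eigenvector of $XX^*$.

For the analysis, take $\psi$ as the first basis vector. The first row of $X$ has squared norm $(2+o(1))T$ in probability. The remaining rows are independent standard complex Gaussian vectors, independent of the first. By their unitary invariance, the law of $XX^*$ depends on the first row only through its norm. We can therefore couple $XX^*/T$ to the sample covariance of $T$ complex Gaussian vectors with covariance $I+B_\psi$, with operator norm difference $o(1)$ in probability.

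For Gaussian covariance $I+\vartheta B_\psi$ and $d/T\to c<\vartheta^2$, the top eigenvalue separates from the rest of the spectrum. The squared overlap of its eigenvector with $\psi$ tends to $(1-c/\vartheta^2)/(1+c/\vartheta)$ [11], [12]. The spectral gap transfers this limit across the coupling. Taking $\vartheta=1$ and $c=1/\alpha$ gives $(\alpha-1)/(\alpha+1)$. ∎
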